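# Hyperplane Projection Methods Can Cycle on Every Hadamard Manifold of Nonconstant Curvature and Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korpelevich's method with line search and its inertial Halpern-type variant solve variational inequalities on Hadamard manifolds by projecting onto half-spaces, which are assumed to be convex. We ask on which manifolds these methods converge. For any fixed choice of parameters, Korpelevich's method solves every solvable problem with a continuous pseudomonotone vector field if and only if the manifold has dimension at most two or constant curvature. On every other Hadamard manifold, and for every line search constant below 1/2, each method has an attracting two-cycle for the unconstrained minimization of some smooth strongly convex function. Here the first method uses a constant step size and the second uses sufficiently small anchoring and inertial terms. Under the same conditions, two steps of Korpelevich's method for a suitable strongly monotone field reproduce any prescribed smooth self-map of a ball of codimension one.

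**AMS subject classifications:** 47J20, 53C20, 65K05, 90C33

**Key words:** Variational inequality, Hadamard manifold, hyperplane projection method, constant curvature, periodic orbit.

## 1. Introduction

Variational inequalities on Hadamard manifolds were introduced by Németh [13]. Let $\mathscr H$ be a smooth Hadamard manifold of finite dimension $m$ with distance $d$, and write $\log_p:=\mathrm{Exp}_p^{-1}$. A vector field $V$ is pseudomonotone if
$$\langle V(p),\log_pq\rangle\ge0\implies\langle V(q),\log_qp\rangle\le0\quad\text{for all }p,q\in\mathscr H.\tag{1.1}$$
Given a closed convex set $C\subset\mathscr H$, the problem is to find $p\in C$ with
$$\langle V(p),\log_pq\rangle\ge0\quad\text{for all }q\in C.\tag{1.2}$$
For $y\in\mathscr H$ and $v\in T_y\mathscr H$, put
$$h_{y,v}(x):=\langle v,\log_yx\rangle,\qquad H(y,v):=\{x\in\mathscr H\mid h_{y,v}(x)\le0\}.$$
By (1.1), the half-space $H(y,V(y))$ contains all solutions whenever $y\in C$. A hyperplane projection method selects $y$ by a line search and projects the current point onto this half-space.

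In Euclidean spaces, such a variant of Korpelevich's method was given by Iusem and Svaiter [9]. Ferreira *et al.* [6] and Tang and Huang [15] extended it to Hadamard manifolds of constant curvature. Batista *et al.* [1] treated set-valued fields, assuming that half-spaces are convex. Yao, Jin and Zhao [18] added inertia and a Halpern step. Their convergence theorem concerns manifolds with curvature bounded below, but its condition (C6) again requires the half-spaces used by the algorithm to be convex. The same hypothesis appears in the recent hybrid proximal method of Louzeiro *et al.* [11].

This hypothesis is restrictive. The functions $h_{y,v}$ are not convex in general [10, 17]. In dimension at least three, Cartan's axiom of planes [2] shows that convexity of all half-spaces forces constant curvature. Other methods avoid the issue by using horospheres [5] or explicit extragradient steps [8]. These facts explain why the usual proof does not extend, but they do not decide whether the hyperplane projection methods themselves converge. A half-space is closed, so nearest points exist and the algorithms can still be run.

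In this paper, we ask whether the algorithms of [15, 18] still converge when (C6) is dropped. We have not found this question addressed in the literature. The answer is as follows.

1. For any fixed parameters, Korpelevich's method solves all solvable continuous pseudomonotone problems on $\mathscr H$ if and only if $m\le2$ or the curvature is constant. Among manifolds with curvature bounded below, the same ones are characterized by convergence of the method of [18] for all admissible parameters (Theorem 4.3).
2. On every other Hadamard manifold, for every line search constant $\delta<1/2$, failure occurs from an open set of starting points in unconstrained, smooth, strongly convex minimization. This holds for Korpelevich's method with constant step size, and for the method of [18] with small anchoring and inertial terms (Theorem 4.1).
3. On these manifolds, with $\delta<1/2$ and constant step size, two steps of Korpelevich's method for a suitable strongly monotone field realize any smooth self-map of the $(m-1)$-dimensional ball (Theorem 4.2).

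Every projection in the counterexamples is unique, and the first trial of every line search is accepted. The orbits can be placed in an arbitrarily small ball, so neither pinching the curvature nor bounding the diameter restores convergence.

Prescribing a cycle and then interpolating a convex function is a familiar way to obtain Euclidean counterexamples [7]. On manifolds the Euclidean interpolation conditions are not sufficient [3], so we construct the function directly. It exploits the component of the curvature tensor that occurs in Cartan's theorem. A different failure of projection methods, for convex subsets of Hadamard spaces, was found by Lytchak and Petrunin [12].

Section 2 collects the geometric tools, and Section 3 recalls the algorithms. The main results are proved in Section 4. Sections 5 and 6 contain examples and concluding remarks.

## 2. Preliminaries

We use the following standard facts [14, 16]. The function $\frac12d^2(\cdot,q)$ is smooth, its gradient at $x$ is $-\log_xq$, and its Hessian is at least the identity. The map $\log_q$ is nonexpansive, that is,
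$$d^2(p,q)+d^2(q,r)-2\langle\log_qp,\log_qr\rangle\le d^2(p,r).\tag{2.1}$$
The projection $\Pi_C$ onto a closed convex set is nonexpansive and satisfies
$$\langle\log_{\Pi_Cp}p,\log_{\Pi_Cp}q\rangle\le0\quad\text{for all }q\in C.\tag{2.2}$$

Since $\log_y$ is a diffeomorphism, $v\mapsto\operatorname{grad}h_{y,v}(p)$ is a linear isomorphism $T_y\mathscr H\to T_p\mathscr H$. The function $h_{y,v}$ is linear along geodesics through $y$. Hence its gradient at $y$ is $v$, its Hessian at $y$ vanishes, and
$$h_{y,v}(p)=-\langle\operatorname{grad}h_{y,v}(p),\log_py\rangle.\tag{2.3}$$

A smooth field $W$ is *strongly monotone* if $\langle\nabla_\xi W,\xi\rangle$ has a positive lower bound over all unit vectors $\xi\in T\mathscr H$. Such a field is pseudomonotone. A smooth function is *strongly convex* if its gradient is strongly monotone. In that case, (1.2) for the gradient has exactly one solution, the minimizer on $C$.

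**Lemma 2.1** (cf. [6, 11]). *If $m\le2$ or $\mathscr H$ has constant curvature, then every set $H(y,v)$ is convex.*

Call a point *anisotropic* if the sectional curvatures at that point are not all equal. By Schur's theorem, such a point exists whenever $m\ge3$ and the curvature is not constant. The next observation goes back to Cartan [2].

**Lemma 2.2.** *Let $R$ be the curvature tensor at an anisotropic point $o$. There are orthonormal vectors $e_1,e_2,e_3\in T_o\mathscr H$ and $c>0$ such that*
$$\langle R(x,\xi)\xi',e_3\rangle=\tfrac32c\det(x,\xi)\langle e_1,\xi'\rangle\quad\text{for }x,\xi,\xi'\in P:=\operatorname{span}\{e_1,e_2\},\tag{2.4}$$
*where the determinant is taken in the basis $e_1,e_2$.*

*Proof.* Suppose that $\langle R(x,\xi)\xi,e\rangle=0$ for all orthonormal triples $x,\xi,e$. Then $R(\cdot,\xi)\xi$ is scalar on $\xi^\perp$, so all planes containing $\xi$ have the same curvature. Any two vectors lie in a common plane, so this value is independent of $\xi$, a contradiction.

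Thus there are a plane $P$ and a unit vector $e_3\perp P$ such that, for an orthonormal basis $e_1,e_2$ of $P$, the linear form $\langle R(e_1,e_2)\,\cdot\,,e_3\rangle$ is nonzero on $P$. Rotating the basis does not change this form. After a rotation, it is a positive multiple of $\langle e_1,\cdot\rangle$. □

Complete these vectors to an orthonormal basis. For $\rho>0$, identify $\mathbb R^m$ with $\mathscr H$ through $x\mapsto\mathrm{Exp}_o(\rho x)$ and multiply the metric by $\rho^{-2}$. We call this *working at scale $\rho$*. We write $x\cdot y$ and $|x|$ for the Euclidean product and norm. The set $B_r:=\{|x|<r\}$ is also the geodesic ball of radius $r$ about $0$.

The rescaled metric, and hence $\mathrm{Exp}$ and $\log$, depend smoothly on $\rho$ up to $\rho=0$, where they are Euclidean. Below, $O(\rho^k)$ denotes $\rho^k$ times a smooth function of $\rho$ and the other variables. Such remainders may be differentiated in the other variables.

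**Lemma 2.3.** *At scale $\rho$, geodesics and the logarithm satisfy*
$$\ddot x=-\tfrac23\rho^2R(x,\dot x)\dot x+O(\rho^3),\tag{2.5}$$
$$\log_yx=x-y+\tfrac13\rho^2R(y,x)(x-y)+O(\rho^3).\tag{2.6}$$

*Proof.* Formula (2.5) is the usual expansion of the Christoffel symbols in normal coordinates. The geodesic from $y$ to $x$ is therefore $\gamma(t)=y+t(x-y)+O(\rho^2)$. By the antisymmetry of $R$, we have $\ddot\gamma=-\frac23\rho^2R(y,x)(x-y)+O(\rho^3)$. Now use $x-y=\dot\gamma(0)+\int_0^1(1-t)\ddot\gamma(t)\,dt$. □

A standard logarithmic cutoff allows us to change a strongly monotone field near a point.

**Lemma 2.4.** *Let $W$ be smooth and strongly monotone. Let $W'$ be a smooth field near $p$ with $W'(p)=W(p)$ and $\langle\nabla_\xi W',\xi\rangle>0$ for $0\ne\xi\in T_p\mathscr H$. Then some smooth strongly monotone field equals $W'$ near $p$ and equals $W$ outside a prescribed neighborhood of $p$. If $W$ and $W'$ are gradients, it can be chosen to be a gradient.*

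*Proof.* Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $d_p:=d(\cdot,p)$ and $\chi:=\chi_0(\ln d_p/\ln r)$ for small $r>0$. Then $\chi=1$ where $d_p\le r^2$, and $\chi=0$ where $d_p\ge r$. For $j=1,2$, we have $\|\nabla^j\chi\|\le\mathrm{const}/(d_p^j|\ln r|)$.

Since $\|W'-W\|\le\mathrm{const}\cdot d_p$, the derivative of $W+\chi(W'-W)$ differs from $(1-\chi)\nabla W+\chi\nabla W'$ by at most $\mathrm{const}/|\ln r|$. This proves the first assertion for small $r$.

For gradients, choose potentials $f,\tilde f$ that agree at $p$. Then $|\tilde f-f|\le\mathrm{const}\cdot d_p^2$, and the same estimate holds for the Hessian of $f+\chi(\tilde f-f)$. □

## 3. Two Hyperplane Projection Algorithms

We recall the two methods. If $H_n$ is not convex, $\Pi_{H_n}x$ denotes any nearest point of $H_n$ to $x$.

**Algorithm 3.1** (Korpelevich's method [15]). Choose $\delta\in(0,1)$, step sizes $\beta_n\in[\underline\beta,\overline\beta]\subset(0,\infty)$, and $x_0\in C$.

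1. Put $z_n:=\Pi_C\mathrm{Exp}_{x_n}(-\beta_nV(x_n))$. Stop if $z_n=x_n$.
2. Let $\gamma_n:[0,1]\to\mathscr H$ be the geodesic from $x_n$ to $z_n$. Let $\eta_n$ be the largest of $1,\frac12,\frac14,\dots$ with
$$-\langle V(\gamma_n(\eta_n)),\gamma_n'(\eta_n)\rangle\ge\frac{\delta}{\beta_n}d^2(x_n,z_n).\tag{3.1}$$
3. Put $y_n:=\gamma_n(\eta_n)$, $H_n:=H(y_n,V(y_n))$ and $x_{n+1}:=\Pi_C\Pi_{H_n}x_n$.

**Algorithm 3.2** (Inertial Halpern-type method [18]). Choose $\delta\in(0,1/2)$, $\eta\in(0,1)$, $\theta\in[0,1)$, an anchor $u\in\mathscr H$, and $x_{-1},x_0\in C$. Choose sequences $a_n\in(0,1)$, $\epsilon_n>0$, $\mu_n\ge0$ and $\tau_n$ with
$$a_n\to0,\quad\sum a_n=\infty,\quad\epsilon_n/a_n\to0,\quad\mu_n\to0,\quad\inf\tau_n>0.$$

1. Choose $\theta_n\in[0,\theta]$ with $\theta_nd(x_n,x_{n-1})\le\epsilon_n$. Put
$$w_n:=\Pi_C\mathrm{Exp}_{x_n}(-\theta_n\log_{x_n}x_{n-1}),\qquad z_n:=\Pi_C\mathrm{Exp}_{w_n}(-V(w_n)).$$
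Stop if $z_n=w_n$.
2. Let $\gamma_n:[0,1]\to\mathscr H$ be the geodesic from $w_n$ to $z_n$, and put $\widehat\eta_n:=\min\{\eta,\tau_n/d(w_n,z_n)\}$. Let $\eta_n$ be the largest of the numbers $\widehat\eta_n\eta^j$, $j\ge0$, with
$$-\langle V(\gamma_n(\eta_n)),\gamma_n'(\eta_n)\rangle\ge\delta d^2(w_n,z_n)-\mu_n.\tag{3.2}$$
3. Put $y_n:=\gamma_n(\eta_n)$, $H_n:=H(y_n,V(y_n))$ and
$$x_{n+1}:=\Pi_C\mathrm{Exp}_u\big((1-a_n)\log_u\Pi_{H_n}w_n\big).$$

The known result for the second method reads as follows.

**Proposition 3.1** (Yao *et al.* [18, Theorem 4.1]). *Suppose that the curvature is at least $-\kappa$, where $\kappa\ge0$, and that $\tau_n\le1/(4\sqrt\kappa)$ if $\kappa>0$. Let $V$ be continuous and pseudomonotone, and let (1.2) be solvable. If all the sets $H_n$ are convex, then an infinite sequence generated by Algorithm 3.2 converges to the solution nearest to $u$.*

Both methods can be studied through a single map. Given $\delta$ and a field $W$, put $Y(x):=\mathrm{Exp}_x(-W(x))$. Call $x$ *regular* if $y=Y(x)$ satisfies
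$$\langle W(y),\log_yx\rangle>\delta d^2(x,y)\tag{3.3}$$
and $x$ has a unique nearest point in $H(y,W(y))$. Denote this nearest point by $T(x)$. A regular point is not a zero of $W$.

These notions are unchanged when the metric is multiplied by a constant. So are the classes of strongly monotone fields and of gradient fields.

**Lemma 3.1.** *Let $x\in C$ be regular for $W$.*

1. *In Algorithm 3.1, let $\beta_n=\beta$, $V=W/\beta$ and $x_n=x$. If $Y(x),T(x)\in C$, then $x_{n+1}=T(x)$.*
2. *In Algorithm 3.2, let $V=W/\eta$ and $w_n=x$. If $\mathrm{Exp}_x(-V(x))\in C$ and $\|V(x)\|\le\tau_n$, then $\Pi_{H_n}w_n=T(x)$.*

*Proof.* In both cases the first trial point is $y=Y(x)$. In the first case, $-\gamma_n'(1)=\log_yx$. In the second, $\widehat\eta_n=\eta$, $-\gamma_n'(\eta)=\eta^{-1}\log_yx$ and $d(w_n,z_n)=\eta^{-1}d(x,y)$. Thus (3.3) implies (3.1) and (3.2), respectively, and $y_n=y$. □

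## 4. Nonconvergence Analysis

In Lemmas 4.1–4.5, we fix an anisotropic point $o$ and $\delta\in(0,1/2)$, and we work at scale $\rho$. Each lemma holds for all sufficiently small $\rho>0$.

At small scales, nearest points in half-spaces can be recognized by first-order conditions.

**Lemma 4.1.** *Let $x,p\in B_1$, $y\in B_2$ and $v\in T_y\mathscr H$ with $0<\|v\|\le1$. If*
$$h_{y,v}(p)=0,\qquad\operatorname{grad}h_{y,v}(p)=\log_px,$$
*then $p$ is the unique nearest point of $H(y,v)$ to $x$.*

*Proof.* As $\rho\to0$, the Hessian of $h_{y,v}$ tends to zero on $\overline B_3$, uniformly in $y$ and $v$. Hence $\frac12d^2(x,\cdot)+h_{y,v}$ is strictly convex on $\overline B_3$, and $p$ is its critical point. For $p'\in H(y,v)\cap\overline B_3$ with $p'\ne p$, we get
$$\tfrac12d^2(x,p')\ge\tfrac12d^2(x,p')+h_{y,v}(p')>\tfrac12d^2(x,p).$$
For $p'\notin\overline B_3$, we have $d(x,p')>2>d(x,p)$. □

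We now define the cycle $p_\pm$ and its trial points $q_\pm$. Since $\delta<1/2$, we can fix $\omega\in(0,1/4)$ with
$$\tfrac12(1-2\omega)(1-3\omega)>\delta(1+\omega^2).\tag{4.1}$$
With $c$ from Lemma 2.2, put
$$b_\pm:=e_1\pm\omega e_2,\quad\sigma:=\tfrac12-\omega,\quad\lambda:=c\omega\rho^2,\quad p_\pm:=\pm\sigma\lambda e_3,\quad\ell:=d(p_+,p_-)=2\sigma\lambda.$$
Let $q_\pm$ be the image under $\mathrm{Exp}_{p_\mp}$ of the parallel translate of $b_\pm$ from $0$ to $p_\mp$. The triangle $p_\pm p_\mp q_\pm$ has a right angle at $p_\mp$, so
$$d(p_\mp,q_\pm)=\sqrt{1+\omega^2},\qquad d^2(p_\pm,q_\pm)\ge1+\omega^2+\ell^2.\tag{4.2}$$

Define $v_\pm\in T_{q_\pm}\mathscr H$ by $\operatorname{grad}h_{q_\pm,v_\pm}(p_\mp)=\pm e_3$. Then $v_\pm\to\pm e_3$ as $\rho\to0$, and $h_{q_\pm,v_\pm}(p_\mp)=0$ by (2.3). Lemma 4.1, applied to $\ell v_\pm$, gives the unique projections
$$\Pi_{H(q_\pm,v_\pm)}p_\pm=p_\mp.\tag{4.3}$$

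In Euclidean space these two half-spaces would be disjoint. The next lemma shows that curvature bends them until they overlap. We use the linear functions
$$s_1:=e_1\cdot x,\qquad s_2:=e_2\cdot x/\omega,\qquad\zeta:=e_3\cdot x/\lambda.$$

**Lemma 4.2.** *We have $q_\pm=p_\mp+b_\pm+O(\rho^3)$ and*
$$h_\pm:=\lambda^{-1}h_{q_\pm,v_\pm}=\pm\zeta+\sigma+Q_\pm+O(\rho),\tag{4.4}$$
*where $Q_\pm$ is a quadratic form, independent of $\rho$, which equals $-\frac12s_1(s_1\mp s_2)$ on $P$.*

*Proof.* Both $p_\mp$ and the Christoffel symbols are $O(\rho^2)$, so the parallel translate of $b_\pm$ is $b_\pm+O(\rho^4)$. The first assertion follows from (2.6). By (2.6) again,
$$h_{q_\pm,v_\pm}(x)=L_\rho(x)\pm\tfrac13\rho^2\,e_3\cdot R(b_\pm,x)x+O(\rho^3),$$
with $L_\rho$ affine in $x$. The left side vanishes at $p_\mp$. By the Gauss lemma, its differential there is $\xi\mapsto\pm e_3\cdot\xi$. Since $p_\mp=O(\rho^2)$, it follows that
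$$L_\rho(x)=\pm e_3\cdot(x-p_\mp)+O(\rho^3).$$
Dividing by $\lambda$ gives (4.4) with $Q_\pm(x)=\pm(3c\omega)^{-1}e_3\cdot R(b_\pm,x)x$. On $P$, apply (2.4) with $\det(b_\pm,x)=\omega(s_2\mp s_1)$. □

The main step is to realize this configuration by a convex function.

**Lemma 4.3.** *There are a smooth strongly convex function $f:\mathscr H\to\mathbb R$ and $K>0$ such that*
$$\operatorname{grad}f(p_\pm)=-\log_{p_\pm}q_\pm,\qquad\operatorname{grad}f(q_\pm)=Kv_\pm,\tag{4.5}$$
$$\langle Kv_\pm,\log_{q_\pm}p_\pm\rangle>\delta d^2(p_\pm,q_\pm).\tag{4.6}$$

*Proof.* We construct one convex function for each of the four points and glue these functions together.

*Step 1: the functions at $q_\pm$.* Let $x^\perp$ be the Euclidean component of $x$ orthogonal to $P$. For a constant $N$ to be chosen, put
$$\psi_\pm(x):=(1-s_1)^2\Big(1+\frac{s_1\pm s_2}{4}\Big)+\omega|x-b_\pm|^2+N|x^\perp|^2,$$
$$\varphi_\pm(x):=h_\pm(x)+\psi_\pm(x-q_\pm+b_\pm).$$
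Both $\psi_\pm$ and its differential vanish at $b_\pm$. Hence $\varphi_\pm(q_\pm)=0$ and $\operatorname{grad}\varphi_\pm(q_\pm)=v_\pm/\lambda$.

By (2.5), as $\rho\to0$,
$$\operatorname{Hess}\zeta(\xi,\xi)\to-\frac{2}{3c\omega}\,e_3\cdot R(x,\xi)\xi.$$
By (4.4), the function $\varphi_\pm\mp\zeta$ converges in $C^2$ on compact sets. Thus the Riemannian Hessian of $\varphi_\pm$ converges locally uniformly to a continuous field of quadratic forms.

We compute this limit for $x\in P$ and $\xi=\xi_1e_1+\omega\xi_2e_2$. The contributions of $\pm\zeta$, of $Q_\pm$, and of the first term of $\psi_\pm$ are, respectively,
$$\pm s_2\xi_1^2\mp s_1\xi_1\xi_2,\qquad-\xi_1^2\pm\xi_1\xi_2,\qquad\big(1+\tfrac32s_1\pm\tfrac12s_2\big)\xi_1^2\mp(1-s_1)\xi_1\xi_2.$$
The mixed terms cancel, and the limit is
$$\tfrac32(s_1\pm s_2)\xi_1^2+2\omega|\xi|^2.$$
This form is positive definite on $P$ at every point of the triangle
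$$\Delta:=\{x\in P\mid|s_2|\le s_1\le1\},$$
whose vertices are $0,b_+,b_-$.

For general $\xi$, the constant $N$ contributes exactly $2N|\xi^\perp|^2$ to the limit. By compactness, we can fix $N$ so that both limit forms are positive definite on $\mathbb R^m$ at every point of $\Delta$. Consequently, there is a bounded open set $\Omega\supset\Delta$, independent of $\rho$, on which $\operatorname{Hess}\varphi_\pm>0$ for all small $\rho$.

Lemma 4.2 gives $\pm\zeta(q_\mp)\to\sigma$ and $Q_\pm(b_\mp)=-1$. Therefore
$$\begin{aligned}\varphi_\pm(q_\mp)&\to-2\omega+4\omega^3<0,\\ \varphi_\pm(p_\pm)&\to2-\omega+\omega^3<2,\\ \varphi_\pm(p_\mp)&\to1+\omega+\omega^3<2.\end{aligned}\tag{4.7}$$

*Step 2: the functions at $p_\pm$.* Put $\Lambda:=2/(1-3\omega)$ and
$$d_\pm:=\sqrt{d^2(\cdot,q_\pm)+\omega^2},\qquad g_\pm:=2+\Lambda d_\pm(p_\pm)\big(d_\pm-d_\pm(p_\pm)\big).$$
Since $\operatorname{Hess}d_\pm\ge\omega^2d_\pm^{-3}I$, the functions $g_\pm$ have positive definite Hessians. They satisfy
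$$g_\pm(p_\pm)=2,\qquad\operatorname{grad}g_\pm(p_\pm)=-\Lambda\log_{p_\pm}q_\pm.$$
By (4.2), $g_\pm(p_\mp)<2$. Moreover, $d_\pm(p_\pm)\to\sqrt{1+2\omega^2}$, $d_\pm(q_\mp)\to\sqrt5\,\omega$ and $d_\pm(q_\pm)=\omega$. Hence the limits of $g_\pm$ at both $q_+$ and $q_-$ are at most $2-\Lambda(1-\sqrt5\,\omega)<0$.

*Step 3: gluing.* By Step 2 and (4.7), for small $\rho$ the unique largest of the four functions is $\varphi_\pm$ at $q_\pm$ and $g_\pm$ at $p_\pm$.

Let $M$ be a regularized maximum (cf. [4, Chapter I]), that is, the convolution of $\max:\mathbb R^4\to\mathbb R$ with an even smooth probability density of small support. It is smooth and convex, and its partial derivatives are nonnegative with sum $1$. Thus
$$f_0:=M(\varphi_+,\varphi_-,g_+,g_-)$$
has positive definite Hessian on $\Omega$. If the support is small enough, then $f_0=\varphi_\pm$ near $q_\pm$ and $f_0=g_\pm$ near $p_\pm$.

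*Step 4: extension.* Since $\Delta$ is compact and convex in the Euclidean sense, there are finitely many closed Euclidean balls which contain $\Delta$ in their interiors and whose intersection lies in $\Omega$. Let $o_i$ and $r_i$ be their centers and radii. Since $d(x,o_i)\ge|x-o_i|$, the compact set
$$D:=\{x\mid d(x,o_i)\le r_i\text{ for all }i\}$$
lies in $\Omega$. For small $\rho$, its interior contains $p_\pm$ and $q_\pm$.

Take a smooth convex $\vartheta:\mathbb R\to[0,\infty)$ vanishing exactly on $(-\infty,0]$, and put
$$\Phi:=\sum_i\vartheta\big(d^2(\cdot,o_i)-r_i^2\big).$$
Then $\Phi=0$ on $D$, and $\operatorname{Hess}\Phi\ge2\sum_i\vartheta'(d^2(\cdot,o_i)-r_i^2)I\ge0$. Outside any neighborhood of $D$, this lower bound is uniformly positive.

Let $\chi$ be a cutoff with compact support in $\Omega$ that equals $1$ near $D$. For large $N'$, the function $f:=\Lambda^{-1}\chi f_0+N'\Phi$ is strongly convex on $\mathscr H$. It satisfies (4.5) with $K=1/(\Lambda\lambda)$. Finally,
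$$\langle Kv_\pm,\log_{q_\pm}p_\pm\rangle=\frac{h_\pm(p_\pm)}{\Lambda}\to\tfrac12(1-2\omega)(1-3\omega),\qquad d^2(p_\pm,q_\pm)\to1+\omega^2.$$
Thus (4.6) follows from (4.1). □

By (4.3), (4.5) and (4.6), the points $p_\pm$ are regular for $\operatorname{grad}f$ and form a two-cycle of $T$. Changing the Hessians at the four points makes this cycle attracting.

**Lemma 4.4.** *The function in Lemma 4.3 can be chosen so that, for $W=\operatorname{grad}f$, all points near $p_\pm$ are regular, $T$ is smooth there, and the Euclidean operator norm of $D(T^2)(p_+)$ is less than $1$.*

*Proof.* Consider the equations
$$x=\mathrm{Exp}_p\big(\operatorname{grad}h_{y,\alpha v}(p)\big),\qquad h_{y,v}(p)=0\tag{4.8}$$
for $(p,\alpha)$. They hold at $(x,y,v,p,\alpha)=(p_\pm,q_\pm,v_\pm,p_\mp,\ell)$. At $\rho=0$ they read $x=p+\alpha v$ and $v\cdot(p-y)=0$, with invertible Jacobian in $(p,\alpha)$. For small $\rho$, the implicit function theorem therefore gives a smooth local solution $p=\Pi_\pm(x,y,v)$ with $\alpha$ near $\ell$. By Lemma 4.1, it is the unique nearest point of $H(y,v)$ to $x$.

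Let $E_\pm$ be the differential of $\mathrm{Exp}_{p_\pm}$ at $\log_{p_\pm}q_\pm$. Let $S_\pm$ be the orthogonal projection of $T_{p_\pm}\mathscr H$ onto
$$\{\xi\mid\langle E_\pm\xi,\log_{q_\pm}p_\mp\rangle=0\}.$$
With derivatives taken in our coordinates, define
$$A_\pm\xi:=D\Pi_\pm(p_\pm,q_\pm,v_\pm)\big(\xi,0,\ell^{-1}E_\pm S_\pm\xi\big).$$
Linearizing (4.8) shows that $\dot p=A_\pm\xi$ is determined by
$$\xi=J_1\dot p+J_2(\dot\alpha v_\pm+E_\pm S_\pm\xi),\qquad e_3\cdot\dot p=0.$$
Here $J_1,J_2$ are the partial derivatives of $(p,v)\mapsto\mathrm{Exp}_p(\operatorname{grad}h_{q_\pm,v}(p))$ at $(p_\mp,\ell v_\pm)$. The variation of $v$ drops out of the second equation by the choice of $S_\pm$.

Let $\pi_\pm$ be the Euclidean projection onto $\mathbb Rb_\pm$. As $\rho\to0$, we have $J_1,J_2,E_\pm\to I$ and $S_\pm\to I-\pi_\pm$. The limit system is $\pi_\pm\xi=\dot p\pm\dot\alpha e_3$, $e_3\cdot\dot p=0$, so $A_\pm\to\pi_\pm$. The norm of $\pi_-\pi_+$ is $(1-\omega^2)/(1+\omega^2)$. Hence $A_-A_+$ has norm less than $1$ for small $\rho$. Fix such a $\rho$.

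For $t\in(0,1)$, Lemma 2.4 allows us to change $f$ so that, up to additive constants,
$$f(x)=\tfrac12d^2(x,q_\pm)-\tfrac t2\|S_\pm\log_{p_\pm}x\|^2\quad\text{near }p_\pm,$$
$$f(y)=Kh_{q_\pm,v_\pm}(y)+\frac{K}{2t\ell}d^2(y,q_\pm)\quad\text{near }q_\pm.$$
Indeed, these functions have the gradients (4.5) and positive definite Hessians at the four points.

By (4.6) and continuity, points near $p_\pm$ are regular, and $T(x)=\Pi_\pm(x,Y(x),W(Y(x))/K)$ there. We have $DY(p_\pm)=tE_\pm S_\pm$. The derivative of $W/K$ at $q_\pm$ is $(t\ell)^{-1}I$ plus a matrix independent of $t$. Thus $DT(p_\pm)\to A_\pm$ as $t\to0$, and any sufficiently small $t$ works. □

If the field need not be a gradient, the return map can be prescribed. Let $\mathbb D$ be the closed unit ball of $\mathbb R^{m-1}$.

**Lemma 4.5.** *Let $G:\mathbb D\to\mathbb D$ be smooth. There are a smooth strongly monotone field $W$ and a smooth embedding $\iota:\mathbb D\times[-1,1]\to B_1$, with image $\mathcal N$, such that the following hold. The sets $\mathcal N$ and $T(\mathcal N)$ are disjoint compact subsets of $B_1$, they consist of regular points, and $Y$ maps them into $B_2$. Moreover,*
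$$T^2(\iota(s,s'))=\iota(G(s),0).\tag{4.9}$$

*Proof.* Put $\Theta(x,p,y):=\langle\log_px,\log_py\rangle$. Let $\nu=\nu(x,p,y)\in T_y\mathscr H$ be defined by $\operatorname{grad}h_{y,\nu}(p)=\log_px$. At the base triples $(p_\pm,p_\mp,q_\pm)$, we have $\Theta=0$ and $\nu=\ell v_\pm$. Near these triples, (2.3) and Lemma 4.1 give
$$\Theta(x,p,y)=0\implies p\text{ is the unique nearest point of }H(y,\nu)\text{ to }x.\tag{4.10}$$
At the base triples, as $\rho\to0$,
$$\partial_x\Theta\to b_\pm,\qquad\partial_p\Theta\to-b_\pm,\qquad\ell^{-1}\partial_y\Theta(v_\pm)\to1.\tag{4.11}$$
The last limit uses $\log_{p_\mp}p_\pm=\pm\ell e_3$.

*Step 1: the desired steps.* Let $e\in P$ be a Euclidean unit vector orthogonal to $b_-$. Let $\pi$ be the Euclidean projection onto $\Sigma:=e^\perp$, and identify $\Sigma$ with $\mathbb R^{m-1}$. By (4.11), there is a smooth scalar function $\phi$ near $p_-$, with $\phi(p_-)=0$, such that
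$$F_-(x):=p_++\pi(x-p_-)+\phi(x)b_-\in p_++\Sigma$$
satisfies $\Theta(x,F_-(x),q_-)=0$. Differentiating this identity and using $b_-\cdot\pi\xi=b_-\cdot\xi$ shows that $DF_-(p_-)\to\pi$ as $\rho\to0$.

The derivative of $p\mapsto(F_-(p)-p_+,\Theta(p_+,p,q_+))\in\Sigma\times\mathbb R$ at $p_-$ therefore tends to $(\pi,-b_+)$. This limit is invertible because $b_+\cdot e\ne0$. Fix a small $\rho$. Near $(p_+,0)\in\mathbb R^m\times\Sigma$, we obtain a smooth map $F$ with
$$F(p_+,0)=p_-,\qquad F_-(F(x,s))=p_++s,\qquad\Theta(x,F(x,s),q_+)=0.$$

Extend $G$ to a smooth compactly supported map $\Sigma\to\Sigma$. For small $r>0$, put
$$F_+(x):=F\big(x,\,rG(\pi(x-p_+)/r)\big),\qquad\iota(s,s'):=p_++r(s+s'e).$$
Then
$$F_-(F_+(\iota(s,s')))=\iota(G(s),0),\qquad\Theta(x,F_\pm(x),q_\pm)=0.\tag{4.12}$$
On fixed neighborhoods of $p_\pm$, there is a constant $L$, independent of $r$, such that
$$|DF_\pm|\le L,\qquad|F_\pm(x)-p_\mp|\le L(r+|x-p_\pm|).\tag{4.13}$$

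*Step 2: the trial points.* For $(x,p,t)$ near $(p_\pm,p_\mp,0)$, consider the equations
$$\alpha(v_\pm+Z)=\nu(x,p,q_\pm+tZ),\qquad\int_0^1\partial_y\Theta(x,p,q_\pm+\varsigma tZ)(Z)\,d\varsigma=0\tag{4.14}$$
for $(Z,\alpha)\in\mathbb R^m\times\mathbb R$. At $(x,p)=(p_\pm,p_\mp)$, the pair $(0,\ell)$ is a solution for every $t$. At $t=0$, the Jacobian there is
$$(\dot Z,\dot\alpha)\mapsto\big(\ell\dot Z+\dot\alpha v_\pm,\ \partial_y\Theta(\dot Z)\big),$$
which is invertible by the last limit in (4.11). We obtain a smooth solution $Z_\pm(x,p,t)$, with $\alpha>0$ and $Z_\pm(p_\pm,p_\mp,t)=0$.

Take a compactly supported cutoff $\chi$ equal to $1$ on $B_{3L+3}$, and put
$$Y_\pm(x):=q_\pm+t\,\chi\Big(\frac{x-p_\pm}{r}\Big)Z_\pm(x,F_\pm(x),t).$$
By (4.13), $|Z_\pm|\le\mathrm{const}\cdot r$ on the support of the cutoff. Hence $|DY_\pm|\le L't$, with $L'$ independent of small $r,t>0$.

For fixed $y$, the field $x\mapsto-\log_xy$ has covariant derivative at least the identity. We can therefore fix a small $t>0$ such that, for all small $r$, the field $W_\pm(x):=-\log_xY_\pm(x)$ satisfies $\langle\nabla_\xi W_\pm,\xi\rangle\ge\frac12\|\xi\|^2$. We also choose $t$ so small that the field
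$$W_\pm'(y):=K\big(v_\pm+(y-q_\pm)/t\big),$$
defined in coordinates, has positive definite covariant derivative at $q_\pm$.

*Step 3: the field.* By Lemmas 4.3 and 2.4, some smooth strongly monotone field equals $-\log_xq_\pm$ near $p_\pm$ and equals $W_\pm'$ near $q_\pm$. These neighborhoods do not depend on $r$. Choose $r$ so small that they contain the supports of the cutoffs and the images of $Y_\pm$, respectively. Replacing $-\log_xq_\pm$ by $W_\pm$ gives a smooth strongly monotone field $W$, for which $Y=Y_\pm$ near $p_\pm$.

By (4.13), the cutoffs equal $1$ on $\mathcal N$ and on $F_+(\mathcal N)$, respectively. For $x$ in these sets, put $p=F_\pm(x)$ and $y=Y_\pm(x)$. By (4.14), the vector $W(y)=K(v_\pm+Z_\pm)$ is a positive multiple of $\nu(x,p,y)$, and
$$\Theta(x,p,y)=\Theta(x,p,q_\pm)=0.$$
As $r\to0$, the triples $(x,y,W(y))$ tend uniformly to $(p_\pm,q_\pm,Kv_\pm)$, so (3.3) follows from (4.6). By (4.10), $x$ is regular and $T(x)=F_\pm(x)$. Now (4.12) gives (4.9). The assertions about the position of the sets hold for small $r$. □

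We return to the original metric and state the results for the algorithms. In the first two theorems, the choice $C=\mathscr H$ is allowed.

**Theorem 4.1.** *Let $C$ be closed and convex, let $U\subset C$ be an open subset of $\mathscr H$ containing an anisotropic point $o$, and let $\delta\in(0,1/2)$. Fix either a constant step size $\beta_n=\beta$ in Algorithm 3.1, or $\eta$ and $\{\tau_n\}$ in Algorithm 3.2. Then there are a smooth strongly convex $f:\mathscr H\to\mathbb R$, distinct points $p_\pm\in U$ which do not solve (1.2) for $V=\operatorname{grad}f$, an open set $O\subset U$ containing $p_+$, and $c_*>0$ with the corresponding property below.*

1. *For Algorithm 3.1, $x_0\in O$ implies $x_{2k}\to p_+$ and $x_{2k+1}\to p_-$.*
2. *For Algorithm 3.2, with any anchor and any choice of the remaining parameters, suppose that $x_{n_0}\in O$ and*
$$c_n:=\epsilon_n+a_n(1+d(u,o))\le c_*\quad\text{for all }n\ge n_0.\tag{4.15}$$
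*Then $x_{n_0+2k}\to p_+$ and $x_{n_0+2k+1}\to p_-$.*

*Proof.* Take $W$ from Lemma 4.4 and put $V=W/\beta$ or $V=W/\eta$. This is the gradient of a smooth strongly convex function for the original metric.

Choose small closed coordinate balls $D_\pm\subset B_1$ about $p_\pm$ that consist of regular points, on which $T$ is smooth, and that satisfy $T(D_\pm)\subset B_1$ and $Y(D_\pm)\subset B_2$. In the original metric, $B_2$ has radius $2\rho$ and $\|W\|\le3\rho$ on $D_\pm$. Hence, if $\rho\le1$ is small enough, then $B_2\subset U$ and Lemma 3.1 applies at every point of $D_\pm$. The points $p_\pm$ are interior points of $C$ at which $V\ne0$, so they are not solutions.

By Lemma 4.4, there are $r>0$ and $\varrho<1$ such that the ball $O:=\{|x-p_+|<r\}$ satisfies $\overline O\subset\operatorname{int}D_+$, $T(\overline O)\subset\operatorname{int}D_-$ and
$$|T^2(x)-p_+|\le\varrho|x-p_+|\quad\text{for }x\in O.$$
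This proves the first assertion.

In Algorithm 3.2, nonexpansiveness of $\Pi_C$ gives $d(w_n,x_n)\le\epsilon_n$. If $w_n\in D_\pm$, it also gives
$$d(x_{n+1},T(w_n))\le a_nd(u,T(w_n))\le a_n(1+d(u,o)).$$
The map $T$ is Lipschitz on $D_\pm$, and $d$ is comparable to the coordinate distance on compact sets. Thus there is a constant $L$ such that, if $x_n\in O$ and $c_n,c_{n+1}$ are small enough,
$$|x_{n+1}-T(x_n)|\le Lc_n,\qquad|x_{n+2}-p_+|\le\varrho|x_n-p_+|+L(c_n+c_{n+1}).$$
Choose $c_*$ so small that these estimates apply and $2Lc_*<(1-\varrho)r$. By induction, $x_{n_0+2k}\in O$ for all $k$. Since $c_n\to0$, the two estimates yield the stated limits. □

**Remark 4.1.** For every admissible choice of parameters, (4.15) holds for all large $n_0$. It holds with $n_0=0$ after $\{a_n\}$ and $\{\epsilon_n\}$ are multiplied by a small constant, which preserves admissibility.

**Theorem 4.2.** *Let $C$, $U$ and $\delta$ be as in Theorem 4.1, let $\beta>0$, and let $G:\mathbb D\to\mathbb D$ be smooth. There are a smooth strongly monotone field $V$ on $\mathscr H$ and a smooth embedding $\iota:\mathbb D\times[-1,1]\to U$ such that Algorithm 3.1, with $\beta_n=\beta$ and $x_0=\iota(s,s')$, generates*
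$$x_{2k}=\iota(G^k(s),0)\quad\text{for all }k\ge1.$$
*All these sequences stay in a compact set containing no solution of (1.2).*

*Proof.* Apply Lemma 4.5 with $\rho$ so small that $B_2\subset U$, put $V=W/\beta$, and use Lemma 3.1. The iterates stay in $\mathcal N\cup T(\mathcal N)$, which consists of regular interior points of $C$. □

We can now characterize the manifolds on which the methods always converge.

**Theorem 4.3.** *Fix any $\delta\in(0,1)$ and $\{\beta_n\}\subset[\underline\beta,\overline\beta]$ in Algorithm 3.1. The following are equivalent.*

*(a) Either $m\le2$ or $\mathscr H$ has constant sectional curvature.*

*(b) For every solvable problem (1.2) with $V$ continuous and pseudomonotone, and every $x_0\in C$, Algorithm 3.1 stops at a solution or converges to one.*

*(c) The conclusion of (b) holds whenever $C$ is compact and $V$ is the gradient of a smooth strongly convex function.*

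*If the curvature is at least $-\kappa$ for some $\kappa>0$, they are also equivalent to the following.*

*(d) For every problem as in (b) and all admissible parameters with $\tau_n\le1/(4\sqrt\kappa)$, every infinite sequence generated by Algorithm 3.2 converges to a solution.*

*Proof.* (a)⇒(b). This is the standard argument of [1, 9, 15], included for completeness. Let $x\in C$, $p=\mathrm{Exp}_x(-\beta V(x))$ and $z=\Pi_Cp$. Adding (2.1) at the vertices $x$ and $z$ of the triangle $xzp$ and using (2.2), we get
$$-\beta\langle V(x),\log_xz\rangle\ge d^2(x,z).\tag{4.16}$$
Thus the line search terminates. By (2.2), $z=x$ implies that $x$ is a solution.

Suppose that the algorithm does not stop. Each solution $x_*$ lies in $H_n$, which is convex by Lemma 2.1. By (2.1) and (2.2),
$$d^2(x_{n+1},x_*)\le d^2(x_n,x_*)-d^2(x_n,H_n).\tag{4.17}$$
Hence $\{x_n\}$, $\{z_n\}$ and $\{y_n\}$ are bounded, and $d(x_n,H_n)\to0$. The functions $h_{y_n,V(y_n)}$ are uniformly Lipschitz on bounded sets, so
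$$\eta_n\frac{\delta}{\beta_n}d^2(x_n,z_n)\le h_{y_n,V(y_n)}(x_n)\to0.$$

Pass to a subsequence with $(x_n,z_n,\beta_n)\to(x,z,\beta)$. If $z\ne x$, then $\eta_n\to0$ along it. Failure of (3.1) at $2\eta_n$ then gives $-\beta\langle V(x),\log_xz\rangle\le\delta d^2(x,z)$, contrary to (4.16). Thus $x$ is a solution, and the whole sequence converges to $x$ by (4.17).

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that (a) fails, so that an anisotropic point exists. Apply Lemma 4.3 with $1/4$ in place of $\delta$. Algorithm 3.1 is unchanged by rescaling the metric, so we may work at scale $\rho$. Put
$$V:=\frac{4}{\underline\beta}\operatorname{grad}f,\qquad C:=C_+\cap C_-,\qquad C_\pm:=\{x\mid d(x,p_\pm)\le d(q_\pm,p_\pm)\}.$$
By (4.2), the compact convex set $C$ contains $p_\pm$ and $q_\pm$.

Let $x_n=p_\pm$. The point $\mathrm{Exp}_{x_n}(-\beta_nV(x_n))$ lies beyond $q_\pm$ on the ray from $p_\pm$ through $q_\pm$. Its projection onto $C_\pm$, and hence onto $C$, is $q_\pm$. By (4.6),
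$$\langle V(q_\pm),\log_{q_\pm}p_\pm\rangle>\frac{1}{\underline\beta}d^2(p_\pm,q_\pm)\ge\frac{\delta}{\beta_n}d^2(p_\pm,q_\pm).$$
Thus $\eta_n=1$, and $x_{n+1}=p_\mp$ by (4.3). The sequence starting at $p_+$ has period two, so (c) fails.

Finally, (a)⇒(d) follows from Lemma 2.1 and Proposition 3.1. If (a) fails, then (d) fails by Theorem 4.1 and Remark 4.1. □

## 5. Examples

**Example 5.1.** The experiments in [18] take place on $\mathbb H^2$ and on the flat line $\mathbb R_{++}$, both of which satisfy condition (a). Their product has curvature in $[-1,0]$, and each of its points is anisotropic. Theorems 4.1 and 4.2 therefore apply to every closed convex set with nonempty interior in $\mathbb H^2\times\mathbb R_{++}$.

The same holds for the symmetric positive definite matrices of any order at least two with the affine-invariant metric, and for complex hyperbolic spaces of complex dimension at least two. On each of these manifolds, the convergence theorem of [18] becomes false if (C6) alone is removed.

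**Example 5.2.** Choose a smooth map $g:[-1,1]\to[-1,1]$ with $g(t)=\frac12-4t^2$ for $|t|\le\frac12$, and put $G(s)=(g(s_1),0,\dots,0)$. On $[-\frac12,\frac12]$, the map $g$ is conjugate to the full logistic map. It has periodic points of every period and topological entropy $\ln2$.

Under the assumptions of Theorem 4.2, we thus obtain a single strongly monotone problem for which Korpelevich's method has periodic orbits of every even period and a compact invariant set of positive topological entropy.

## 6. Concluding Remarks

The convexity assumption on half-spaces reflects the behavior of the two algorithms themselves. In dimension at least three, one anisotropic point is enough to produce a smooth strongly convex problem on which they cycle, under the parameter conditions of Theorems 4.1 and 4.3.

The unconstrained examples require $\delta<1/2$. This is the whole range allowed in Algorithm 3.2, but for Algorithm 3.1 with $\delta\ge1/2$ or variable step sizes our example uses a constraint. The examples are also badly conditioned: the gradient at $q_\pm$ is larger than that at $p_\pm$ by a factor of order $\rho^{-2}$. It would be useful to determine the best joint bound on conditioning, curvature and diameter that guarantees convergence.
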